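\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\top}{{\mathrm{T}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newenvironment{proof}{\par\noindent{\bf Proof}: }{\hfill\rule{4pt}{8pt}\par\medskip}

\begin{document}

\title{Output consensus of passive agents with unknown control directions over time-varying digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We study heterogeneous nonlinear agents that have radially unbounded storage functions and are passive up to unknown constant gain matrices of full row rank. One adaptive law, with any prescribed input bound, achieves output consensus on every time-varying digraph with bounded weights whose cuts are persistently crossed in time windows of every length. Without this condition, no diffusive law works for all such agents, even if the gains are known. For analytic agents, uniform joint strong connectivity suffices. We also consider labelled scalar agents on undirected graphs that measure only output differences and use locally Lipschitz controllers. Exact consensus with bounded states then cannot be guaranteed. Approximate consensus can be guaranteed if and only if the growth of the outputs, relative to the storage, satisfies an Osgood condition.

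\section{Introduction}

Passivity allows agents with different and poorly known dynamics to be synchronized by simple couplings. This was shown for balanced graphs in \cite{CS} and for fixed strongly connected digraphs in \cite{Chopra}. Later work treats shortages of passivity and nonlinear couplings, also on fixed graphs \cite{LSC,YZ,SKS}. In these papers every agent knows its control direction.

Unknown directions are usually handled with the gains of Nussbaum \cite{Nussbaum}. They were applied to consensus with a common unknown sign in \cite{CLRW}, and to integrators with arbitrary signs in \cite{PY}. Tang \cite{Tang} extended the latter result to single-input single-output agents that are passive up to an unknown nonzero factor. The main theorem of \cite{Tang} assumes a fixed connected undirected graph, and a corollary allows a fixed connected balanced digraph.

More general graphs have since been treated for agents of special structure. Single and double integrators were considered under switching in \cite{Ps17}. Wang, Psillakis and Sun \cite{WPS} allowed these agents to switch, with a dwell time, among unbalanced digraphs having a jointly strongly connected basis. First- and second-order agents with known regressors were studied on strongly connected digraphs in \cite{Ps18}. In \cite{LH}, distributed observers and internal models solve a leader-following problem on switching networks. These designs rely on a known relative degree, which a passive agent need not have. As far as we know, general passive agents with unknown directions have not been treated on unbalanced time-varying digraphs. The law of \cite{Tang} can fail there with only two agents (Section 5).

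This paper makes three contributions.
\begin{itemize}
\item We extend the main theorem of \cite{Tang} to unknown gain matrices, bounded inputs and unbalanced time-varying digraphs without dwell time, using the same measurements (Theorem \ref{t1}). Our graph condition is also necessary for diffusive laws to work for the whole class of agents (Theorem \ref{t2}).
\item For analytic agents that measure each neighbor separately, uniform joint strong connectivity suffices (Theorem \ref{t3}). This graph condition is weaker than the one used for integrators in \cite{WPS}.
\item We determine what is lost when scalar agents cannot measure their own outputs. Exact consensus cannot be guaranteed, and approximate consensus of labelled agents on undirected graphs has a sharp growth threshold (Theorems \ref{t4} and \ref{t5}).
\end{itemize}

Sections 2 and 3 give the tools and the problem. Section 4 contains the theorems, Section 5 two examples, and Section 6 the conclusions.

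Notations: $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $s_+=\max\{s,0\}$. Smooth means $C^\infty$. The spaces $L^q$ are taken over $[0,\infty)$. Solutions are absolutely continuous, and differential relations hold almost everywhere.

\section{Preliminaries}

A time-varying digraph on $\{1,\dots,N\}$ is given by bounded measurable weights $a_{ij}(t)\ge0$, $t\ge 0$, with $a_{ii}=0$. Node $i$ receives from node $j$ when $a_{ij}(t)>0$. The graph is undirected if $a_{ij}=a_{ji}$. For a set $S$ of nodes, let $a_S=\sum_{i\in S,\,j\notin S}a_{ij}$. Consider the condition
\begin{align}\label{cut}
\liminf_{t\to\infty}\int_t^{t+T}a_S(s)\,ds>0\quad\text{for every nonempty proper subset } S .
\end{align}
We call the graph \emph{gap-free} if \eqref{cut} holds for every $T>0$. It is \emph{uniformly jointly strongly connected} if \eqref{cut} holds for some $T>0$.

A fixed digraph is gap-free exactly when it is strongly connected. Any measurable switching among finitely many strongly connected digraphs is gap-free. A gap-free graph need not be strongly connected at any instant. For example, the edges of a directed ring may be activated one at a time, each for time $1/n$ in the $n$th round.

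Our first lemma gives a bounded matrix gain of Nussbaum type. The idea of searching through a dense set of gains is due to M{\aa}rtensson \cite{Mar}.

\begin{lemma}\label{gain}
For $m\ge p$ there is a Lipschitz map $M:[0,\infty)\to\mathbb R^{m\times p}$ with $|M|\le1$ such that, for every $B\in\mathbb R^{p\times m}$ of rank $p$, the function
\[
\Lambda_B(k)=\int_0^k\min_{|z|=1}z^\top BM(s)z\;ds
\]
is unbounded above.
\end{lemma}

\begin{proof}
Let $Q_1,Q_2,\dots$ be dense in the closed unit ball of $\mathbb R^{m\times p}$. Put $M=Q_1$ on $[0,2]$ and $M=Q_n$ on $[n!+1,(n+1)!]$ for $n\ge2$, and interpolate linearly. Since $BB^\top$ is positive definite, there is $c>0$ such that $z^\top BQz\ge c|z|^2$ for all $z$ and all $Q$ near $B^\top/|B|$. Infinitely many $Q_n$ have this property. For those $n$,
\[
\Lambda_B((n+1)!)\ge c\,[(n+1)!-n!-1]-|B|(n!+1),
\]
which tends to infinity.
\end{proof}

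For $m=p=1$ one may take $M(k)=\cos\sqrt k$, whose integral is $2\sqrt k\sin\sqrt k+2\cos\sqrt k-2$.

Our counterexamples use the following family of systems. Fix a smooth odd nondecreasing function $\sigma$ with $\sigma=1$ on $[1,\infty)$. Let $F,G,H$ be locally Lipschitz, and let $U\ge0$ be smooth and radially unbounded with $\nabla U^\top F=0$. For $b=\pm1$ and scalar $q,u,y$, consider
\begin{align}\label{model}
\begin{aligned}
\dot\zeta&=F(\zeta)+G(\zeta,u)\sigma(q),\\
\dot q&=bH(\zeta)u-\nabla U(\zeta)^\top G(\zeta,u),\qquad y=H(\zeta)\sigma(q).
\end{aligned}
\end{align}
The function $V=U(\zeta)+\int_0^q\sigma(s)\,ds$ is nonnegative and radially unbounded, and differentiation gives $\dot V=buy$. As long as $q\ge1$, we have $y=H(\zeta)$ and
\begin{align}\label{res}
q(t)=q(0)+U(\zeta(0))-U(\zeta(t))+\int_0^t buy\,ds .
\end{align}

\section{Problem Formulation}

The agents are
\begin{align}\label{agent}
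\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad i=1,\dots,N,
\end{align}
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $y_i\in\mathbb R^p$ and locally Lipschitz $f_i,h_i$. Agent $i$ is \emph{admissible} if there are a radially unbounded $C^1$ function $V_i\ge0$ and a constant matrix $B_i\in\mathbb R^{p\times m_i}$ of rank $p$ such that
\begin{align}\label{pass}
\nabla V_i(x)^\top f_i(x,u)\le h_i(x)^\top B_iu\qquad\text{for all }x,u.
\end{align}
None of $n_i,f_i,h_i,V_i,B_i$ is known to the designer. The agent is \emph{scalar} if $m_i=p=1$, whatever $n_i$ is, and we then write $b_i$ for $B_i$. The systems \eqref{model} are admissible. So is the \emph{silent agent} $\dot x=-x$, $y=0$.

A law \emph{achieves output consensus} if, for all initial states of the agents, the closed-loop solution exists and is bounded on $[0,\infty)$, and $y_i-y_j\to0$ for all $i,j$.

Agents that know their own outputs could ignore each other and damp these outputs to zero. We exclude this as follows. Let
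\[
\xi_i=\sum_j a_{ij}(t)(y_i-y_j),\qquad d_i=\sum_j a_{ij}(t)|y_i-y_j|.
\]
A law is \emph{diffusive} if there is a nondecreasing function $\gamma\ge0$, independent of the initial states of the agents, such that along all solutions
\begin{align}\label{diff}
|u_i(t)|\le\gamma\Big(\max_j\sup_{s\le t}|y_j(s)|+\int_0^td_i\,ds\Big)\,d_i(t).
\end{align}
Under such a law an agent acts only while it sees a disagreement, so synchronous free motions are left untouched. The law of \cite{Tang},
\begin{align}\label{old}
u_i=-k_i^2\sin(k_i)\,\xi_i,\qquad \dot k_i=y_i\xi_i,
\end{align}
is diffusive, with $\gamma(s)=(\max_i|k_i(0)|+s^2)^2$.

\begin{remark}
The scalar admissible agents are those of \cite{Tang}. Radial unboundedness is not stated there, but it is used to pass from a bound on $V_i$ to a bound on $x_i$. Some such assumption is needed, since otherwise one could append an unobserved state with $\dot z=z$.
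\end{remark}

\section{Main Results}

We first give the control law and show that its graph condition is exact. We then turn to analytic agents and to relative measurements.

Choose any $\bar u>0$, $\mu>0$ and $\theta_0\ge0$, and let $M_i$ be given by Lemma \ref{gain} with $m=m_i$. For a signal $r_i\ge0$ specified below, the law is
\begin{align}\label{law}
\begin{aligned}
u_i&=-\bar u\,M_i(k_i)\frac{v_i}{1+|v_i|}, & v_i&=\theta_i\xi_i+r_iy_i,\\
\dot k_i&=\frac{r_i|y_i|^2}{1+|v_i|}, & \dot\theta_i&=-\mu\theta_i(1+|y_i|)|\xi_i|,
\end{aligned}
\end{align}
with $k_i(0)=0$ and $\theta_i(0)=\theta_0$.

\begin{theorem}\label{t1}
Let the agents \eqref{agent} be admissible and the digraph be gap-free. Then the law \eqref{law} with
\[
r_i=(y_i^\top\xi_i)_+
\]
is diffusive and achieves output consensus. Moreover, $|u_i|\le\bar u$ and $u_i\to0$.
\end{theorem}

\begin{proof}
We have $|u_i|\le\bar u$ and $|u_i|\le\bar u(\theta_0+|y_i|^2)d_i$. Hence the law is diffusive, and $u_i\to0$ will follow from consensus. We proceed in three steps.

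\medskip\emph{Step 1: Boundedness.} The closed loop is measurable in $t$ and locally Lipschitz in the state, uniformly in $t$. It therefore has a unique maximal solution. Along it, $0\le\theta_i\le\theta_0$ and
\begin{align}\label{budget}
\int_0^t\theta_i(1+|y_i|)|\xi_i|\,ds\le\theta_0/\mu .
\end{align}
By \eqref{pass} and \eqref{law},
\[
\dot V_i\le-\bar u\,\Lambda_{B_i}'(k_i)\,\dot k_i+\bar u|B_i|\,\theta_i|y_i||\xi_i|.
\]
Integration gives
\[
V_i(x_i(t))+\bar u\Lambda_{B_i}(k_i(t))\le C_i:=V_i(x_i(0))+\bar u|B_i|\theta_0/\mu .
\]
By Lemma \ref{gain} there is $\kappa_i>0$ with $\bar u\Lambda_{B_i}(\kappa_i)>C_i$. Since $V_i\ge0$, the continuous function $k_i$ never reaches $\kappa_i$. Thus
\begin{align}\label{bound}
0\le k_i<\kappa_i,\qquad V_i(x_i)\le C_i+\bar u|B_i|\kappa_i .
\end{align}
So the solution is bounded and exists on $[0,\infty)$. Consequently $v_i$ is bounded, and $x_i,y_i$ are Lipschitz functions of $t$ on $[0,\infty)$. The bound on $k_i$ now gives
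\begin{align}\label{int}
r_i|y_i|^2\in L^1 .
\end{align}

\emph{Step 2: A limit of the trajectory.} Since $r_i^3\le r_i|y_i|^2|\xi_i|^2$, we have $r_i\in L^3$. By H\"older's inequality, $\int_t^{t+1}r_i\,ds\to0$.

Suppose consensus fails. Then there are $t_n\to\infty$ along which $\max_{i,j}|y_i-y_j|$ is bounded away from zero. By the Arzel\`a--Ascoli and Banach--Alaoglu theorems, we may pass to a subsequence such that, on $[0,1]$,
\begin{align}\label{lim}
y_i(t_n+\cdot)\to\eta_i\ \text{ uniformly},\qquad a_{ij}(t_n+\cdot)\to\alpha_{ij}\ge0\ \text{ weakly$^*$ in }L^\infty .
\end{align}
The $\eta_i$ are continuous, and the values $\eta_i(0)$ are not all equal. Let $J\subset[0,1]$ be any interval of positive length. From $y_i^\top\xi_i\le r_i$ we get
\begin{align}\label{l1}
\int_J\sum_j\alpha_{ij}\,\eta_i^\top(\eta_i-\eta_j)\,ds\le0\qquad\text{for all }i.
\end{align}
From \eqref{cut}, with $T$ equal to the length of $J$, we get
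\begin{align}\label{l2}
\int_J\sum_{i\in S,\,j\notin S}\alpha_{ij}\,ds>0\qquad\text{for all nonempty proper }S.
\end{align}

\emph{Step 3: A cut that violates these inequalities.} Take an open interval at no point of which all the $\eta_i$ coincide. Let $A(s)$ be the set of indices maximizing $|\eta_i(s)|$. By continuity, $A(s)\subset A(s_0)$ for $s$ near any given $s_0$. If we choose $s_0$ so that $A(s_0)$ has the fewest elements, then $A$ is constant on a smaller interval. Fix an index $l$ in this constant set.

The same argument applies to $S(s)=\{j:\eta_j(s)=\eta_l(s)\}$. It gives a still smaller interval $J$ on which $S(s)$ equals a fixed nonempty proper set $S$. On $J$, for $i\in S$ and every $j$,
\[
2\eta_i^\top(\eta_i-\eta_j)=|\eta_i-\eta_j|^2+|\eta_i|^2-|\eta_j|^2\ge|\eta_i-\eta_j|^2 ,
\]
and the last term is positive when $j\notin S$. Summing \eqref{l1} over $i\in S$ therefore forces $\alpha_{ij}=0$ almost everywhere on $J$ for all $i\in S$, $j\notin S$. This contradicts \eqref{l2}.
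\end{proof}

\begin{remark}
Like \eqref{old}, this law uses only $y_i$ and $\xi_i$. For scalar agents, $v_i=(\theta_i+y_i^2)\xi_i$ if $y_i\xi_i>0$, and $v_i=\theta_i\xi_i$ otherwise. The use of a separate storage inequality for each agent follows \cite{Tang}. There it bounds the signed integral of $y_i\xi_i$, and balance of the graph is used to cancel the negative parts. Here the positive part is controlled directly, so no cancellation is needed. The bounds \eqref{bound} depend neither on the graph nor on the other agents.

Applying a force only when it dissipates is the principle of semi-active damping \cite{KCH}. The variable $\theta_i$ is an energy budget in the spirit of \cite{Fr}. It is optional, and it lets the ordinary coupling $\xi_i$ act until the allowance \eqref{budget} is spent.
\end{remark}

Theorem \ref{t1} contains the leader-following results of \cite{Tang} as well.

\begin{corollary}
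Add to admissible agents a leader $0$ with $y_0\equiv0$, and include its edges in $\xi_i$ and $a_S$. Suppose that the inequality in \eqref{cut} holds for every $T>0$ and every nonempty set $S$ of followers. Then the law of Theorem \ref{t1} gives bounded solutions with $y_i\to0$.
\end{corollary}

\begin{proof}
Regard the leader as a silent agent and set $a_{0j}=1$ for all followers $j$. This does not affect the followers, and the enlarged graph is gap-free.
\end{proof}

The term $r_iy_i$ is designed to remove energy, and we do not claim that the common output is nonzero in general. In the following case it is nonzero, and it depends neither on the unknown directions nor on the graph.

\begin{corollary}
In Theorem \ref{t1}, let $p=1$, $\theta_0=0$, $f_i(\cdot,0)=0$ and $y_i(0)>0$ for all $i$. Then every $y_i(t)$ tends to $\min_jy_j(0)$.
\end{corollary}

\begin{proof}
The function $\underline y=\min_jy_j$ is Lipschitz. If $y_i(t)=\underline y(t)>0$, then $\xi_i\le0$, so $r_i=0$ and $u_i=0$. At almost every such time $\dot x_i=0$, hence $\dot y_i=0$, and hence $\dot{\underline y}=0$. Since $\underline y(0)>0$, the function $\underline y$ is constant. Theorem \ref{t1} completes the proof.
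\end{proof}

The graph condition of Theorem \ref{t1} cannot be weakened, even for a designer who knows the models.

\begin{theorem}\label{t2}
If the digraph is not gap-free, then there are smooth scalar admissible agents with all $b_i=1$ for which no diffusive law achieves output consensus.
\end{theorem}

\begin{proof}
There are a nonempty proper set $S$, a number $T>0$ and intervals $I_n=[t_n-T/2,t_n+T/2]$ with $t_n\to\infty$ and $\int_{I_n}a_S\,dt\to0$. After passing to a subsequence, we have $t_1\ge T$, $t_{n+1}\ge2t_n$, and
\[
\sum_n\int_{I_n}a_S\,dt\le1,\qquad
\beta:=\operatorname{sech}\frac T2+2\sum_{l\ge1}\operatorname{sech}\big((l-\tfrac12)t_1\big)<1 .
\]

\emph{Step 1: An autonomous system that pulses at the times $t_n$.} Put $w_n(t)=\operatorname{sech}(t-t_n)$ and $w=\sum_nw_n$. The $t_n$ are at least $t_1$ apart. Hence $w$ and $\dot w$ are bounded, $w(t_n)\ge1$, and $w\le\beta$ outside $\bigcup_nI_n$.

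Since $\ddot w_n=w_n-2w_n^3$, we have
\[
E:=\ddot w-w+2w^3=2\Big(w^3-\sum_nw_n^3\Big).
\]
Each derivative of $w_n$ is bounded by a constant multiple of $w_n$. So each derivative of $E$, including $E$ itself, is bounded by a constant multiple of $\sum_{m<n}w_mw_n$. For $m<n$ and $t\ge0$,
\[
|t-t_m|+|t-t_n|\ge\max\{t,t_n\}-t_n/2\ge(t+t_n)/4 .
\]
Therefore $\sum_{m<n}w_mw_n\le4e^{-t/4}\sum_nne^{-t_n/4}$, and all derivatives of $E$ decay exponentially. It follows that the function defined by $\tilde E(z)=E(1/z-1)$ for $z>0$, and $\tilde E(z)=0$ for $z\le0$, is smooth.

The bounded curve $\zeta^*(t)=(1/(1+t),w(t),\dot w(t))$ is a trajectory of the smooth field
\[
\big(-\zeta_1^2,\ \zeta_3,\ \zeta_2-2\zeta_2^3+\tilde E(\zeta_1)\big).
\]
Let $F$ be this field multiplied by a smooth compactly supported function that equals $1$ on the curve. Let $U\ge0$ be smooth, radially unbounded, and zero on a ball containing the support of $F$.

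\medskip\emph{Step 2: The agents.} Take a smooth $g:\mathbb R\to[0,1]$ with $g=0$ on $(-\infty,\beta]$ and $g=1$ on $[1,\infty)$. The agents in $S$ are copies of \eqref{model} with these $F,U$ and with $G=0$, $H(\zeta)=g(\zeta_2)$, $b=1$. The others are silent. All outputs are bounded by $1$.

Given a diffusive law, start each agent in $S$ at $\zeta^*(0)$ and $q_i(0)=2+\gamma(2)$. As long as all $q_i\ge1$, these agents have the common output $g(w(t))$, which vanishes outside $\bigcup_nI_n$. Thus $\int_0^td_i\,ds\le1$ for $i\in S$. By \eqref{diff}, $|\dot q_i|\le|u_i|\le\gamma(2)d_i$, so $q_i\ge2$. Hence no $q_i$ ever reaches $1$. On a global solution we therefore have $y_i(t_n)=1$ for $i\in S$ and $y_j(t_n)=0$ for $j\notin S$, for every $n$.
\end{proof}

These agents agree exactly on some intervals and disagree on others. Free motions of analytic agents cannot do this, and a weaker graph condition then suffices. We use the agent's own output times a squared disagreement, a type of term that also appears in the integrator law of \cite{WPS}.

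\begin{theorem}\label{t3}
Let the agents be admissible, with $f_i(\cdot,0)$ and $h_i$ real analytic. Let the digraph be uniformly jointly strongly connected. Then the law \eqref{law} with $r_i=d_i^2$ is diffusive and achieves output consensus. Moreover, $|u_i|\le\bar u$ and $u_i\to0$.
\end{theorem}

\begin{proof}
Since $\min\{1,s\}\le\sqrt s$, we have $|u_i|\le\bar u(\theta_0+|y_i|^{1/2})d_i$, so the law is diffusive. Step 1 of Theorem \ref{t1} applies without change. It gives boundedness, $\theta_i\xi_i\in L^1$ and $d_i|y_i|\in L^2$. Also $|u_i|\le\bar u(\theta_i|\xi_i|+d_i^2|y_i|)$, and $d_i$ is bounded. With $T$ as in \eqref{cut}, it follows that
\begin{align}\label{small}
\int_t^{t+T}\big(d_i|y_i|+|u_i|\big)\,ds\to0 .
\end{align}

Suppose consensus fails. Take limits as in \eqref{lim}, now on $[0,T]$, and arrange also that $x_i(t_n+\cdot)\to\chi_i$ uniformly. By \eqref{small} and the local Lipschitz property of $f_i$, we have $\dot\chi_i=f_i(\chi_i,0)$. Thus $\eta_i=h_i(\chi_i)$ is analytic on $[0,T]$. From \eqref{small} we also get
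\begin{align}\label{zero}
\int_0^T\alpha_{ij}\,|\eta_i|\,|\eta_i-\eta_j|\,ds=0\qquad\text{for all }i,j.
\end{align}
The values $\eta_i(0)$ are not all equal. So some $\eta_l$ is not identically zero, and $S=\{j:\eta_j\equiv\eta_l\}$ is a proper subset. By \eqref{cut} there are $i\in S$ and $j\notin S$ with $\int_0^T\alpha_{ij}\,ds>0$. The analytic functions $|\eta_i|^2$ and $|\eta_i-\eta_j|^2$ are not identically zero, so they have finitely many zeros in $[0,T]$. This contradicts \eqref{zero}.
\end{proof}

Both \eqref{old} and \eqref{law} use the agent's own output. We now ask whether output differences alone are enough for scalar agents. The difficulty is that an agent can then no longer compute its supply rate $u_iy_i$.

Let $\rho:[0,\infty)\to[1,\infty)$ be a known locally Lipschitz nondecreasing function, and put $\Phi(s)=\int_0^sd\tau/\rho(\tau)$. A scalar admissible agent is \emph{$\rho$-admissible} if
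\[
|h_i(x)|\le c_i\,\rho\big(c_iV_i(x)\big)\qquad\text{for all }x,
\]
with some unknown $c_i>0$. The Osgood condition is $\Phi(\infty)=\infty$.

Assume this condition. Define $K_1=0$ and
\[
K_{n+1}=K_n+2+n\,\Phi^{-1}\big(n(K_n+1)\big).
\]
Let $\mathcal N_i:[0,\infty)\to[-1,1]$ be Lipschitz and, on $[K_n+1,K_{n+1}]$, equal to $1$ or $-1$ according as the $i$th binary digit of $n$ is $0$ or $1$. Agent $i$ thus needs its label $i$, but not $N$. For $\varepsilon>0$, let $\phi(s)=\sgn(s)(|s|-\varepsilon)_+$ and
\begin{align}\label{rel}
u_i=-\mathcal N_i(k_i)\sum_ja_{ij}\phi(y_i-y_j),\qquad
\dot k_i=\sum_ja_{ij}|\phi(y_i-y_j)|,\qquad k_i(0)=0 .
\end{align}
Families of Nussbaum gains that run through all sign patterns were used in \cite{HY}, and the dead zone comes from $\lambda$-tracking \cite{IR}.

\begin{theorem}\label{t4}
Let $\Phi(\infty)=\infty$, let the agents be $\rho$-admissible, and let the graph be undirected and gap-free. Under \eqref{rel}, every solution exists and is bounded on $[0,\infty)$, and
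\[
\limsup_{t\to\infty}\max_{i,j}|y_i-y_j|\le(N-1)\varepsilon .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Boundedness.} Put $\psi_i=\sum_ja_{ij}\phi(y_i-y_j)$, so that $|\psi_i|\le\dot k_i$. By symmetry of the weights,
\[
\sum_iy_i\psi_i=\frac12\sum_{i,j}a_{ij}(y_i-y_j)\phi(y_i-y_j)\ge\frac\varepsilon2\sum_i\dot k_i .
\]
Define
\[
Z=\sum_i\Big(\frac{V_i}{|b_i|}+\frac\varepsilon2k_i\Big),\qquad
\omega_i=1-\sgn(b_i)\mathcal N_i\in[0,2],
\]
and $c=\max_i\max\{c_i,c_i|b_i|\}$. Then $|y_i|\le c\rho(cZ)$, and \eqref{pass} gives
\[
\dot Z\le\sum_i\omega_i(k_i)y_i\psi_i\le c\rho(cZ)\sum_i\omega_i(k_i)\dot k_i .
\]
Hence, on the maximal interval of existence,
\begin{align}\label{osg}
\Phi(cZ(t))\le\Phi(cZ(0))+c^2\sum_i\int_0^{k_i(t)}\omega_i(s)\,ds .
\end{align}
For infinitely many $n$, all the $\omega_i$ vanish on $[K_n+1,K_{n+1}]$. Choose such an $n$ with $n\ge\Phi(cZ(0))+2Nc^2$ and $n\ge2/(c\varepsilon)$. As long as all $k_i\le K_{n+1}$, each integral in \eqref{osg} is at most $2(K_n+1)$, however far apart the $k_i$ are. So $\Phi(cZ)\le n(K_n+1)$, and
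\[
k_i\le 2Z/\varepsilon\le n\,\Phi^{-1}\big(n(K_n+1)\big)<K_{n+1}.
\]
Thus no $k_i$ reaches $K_{n+1}$, and $Z$ is bounded. The solution is global and bounded, and the $y_i$ are Lipschitz in $t$.

\medskip\emph{Step 2: Accuracy.} If the estimate fails, there are $t_n\to\infty$ with $y_i(t_n)\to\eta_i$ and $\max_i\eta_i-\min_i\eta_i>(N-1)\varepsilon$. Two consecutive numbers in the ordered list of the $\eta_i$ then differ by more than $\varepsilon$. Let $S$ be the set of indices above this gap. There are $\delta,T>0$ such that $y_i-y_j\ge\varepsilon+\delta$ on $[t_n,t_n+T]$ for $i\in S$, $j\notin S$ and large $n$. On each such interval, $\sum_ik_i$ increases by at least $\delta\int_{t_n}^{t_n+T}a_S\,dt$. By \eqref{cut}, this contradicts the convergence of the bounded nondecreasing functions $k_i$.
\end{proof}

Neither the tolerance nor the Osgood condition can be removed, even for two permanently connected agents and a centralized controller. Put $e=y_1-y_2$. A \emph{relative controller} is a finite-dimensional system
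\begin{align}\label{ctrl}
\dot z=\Psi(t,z,e),\qquad (u_1,u_2)=\Gamma(t,z,e),\qquad z(0)=z_0,
\end{align}
with locally Lipschitz $\Psi,\Gamma$, whose state does not escape in finite time while $e$ stays bounded. The law \eqref{rel} with $N=2$ and constant weights is of this form.

\begin{theorem}\label{t5}
Fix any relative controller.
\begin{itemize}
\item[(a)] There are two scalar admissible agents with bounded output maps, and initial states, for which the closed-loop solution is unbounded or $e$ tends to a nonzero limit.
\item[(b)] Let $\Phi(\infty)<\infty$ and $\Delta>0$. There are two $\rho$-admissible agents, and initial states, for which the closed-loop solution is unbounded or $e\equiv\Delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\Delta>0$. First run the controller without any agents, feeding it the signal generated by
\[
\dot e=-\nu e,\qquad e(0)=\Delta,\qquad \nu=\min\{|u_1|,|u_2|\}.
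\]
Then $0<e\le\Delta$, the solution is global, the $u_i$ are continuous, and $\int_0^\infty\nu e\,dt\le\Delta$. We construct agents that respond to these inputs with $y_1-y_2=e$. By uniqueness, the resulting signals are the closed-loop solution. Every agent below is silent, or has the form \eqref{model} with $\zeta\in\mathbb R$ and $F=0$. Functions on $[0,\infty)$ are extended to the negative axis by their value at $0$.

\medskip\emph{Step 1: Part (a) when some $u_i\in L^1$.} Suppose $u_1\in L^1$. Then $\nu\in L^1$, so $e$ has a positive limit. Put $\tau(t)=\int_0^t|u_1|\,ds$. Since $|e(t)-e(s)|\le\Delta|\tau(t)-\tau(s)|$, we can write $e=H(\tau)$ with $H$ bounded and Lipschitz on $\mathbb R$.

For agent 1 take this $H$, together with $G=|u|$, $U=\zeta^2$, $b=1$ and $\zeta(0)=0$. By \eqref{res}, $q\ge1$ for all time if $q(0)$ is large. Then $\zeta=\tau$ and $y_1=e$. Let agent 2 be silent. If instead $u_2\in L^1$, exchange the agents and use $-e$.

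\medskip\emph{Step 2: Part (a) when neither $u_i$ is in $L^1$.} We find signs $b_i$ and bounded measurable functions $\eta_2$ and $\eta_1=\eta_2+e$ such that
\begin{align}\label{pump}
W_i(t):=\int_0^tb_iu_i\eta_i\,ds\to+\infty,\qquad i=1,2 .
\end{align}
Let $j=j(t)$ be the index with the larger $|u_j(t)|$, with $j=1$ in case of a tie.

If $\nu\in L^1$, take $b_1=b_2=1$ and $\eta_2=(1+\Delta)\sgn u_j$. Then $u_i\eta_i\ge|u_i|-(2+2\Delta)\nu$ for both $i$, which gives \eqref{pump}.

If $\nu\notin L^1$, choose the signs so that $\int_\Omega\nu\,dt=\infty$ for $\Omega=\{t:b_1b_2u_1u_2>0\}$. On $\Omega$ put $\eta_2=(1+\Delta)\sgn(b_1u_1)$, which gives $b_iu_i\eta_i\ge\nu$ for both $i$. Off $\Omega$ choose $\eta_2\in\{0,-e\}$ so that $\eta_j=0$, which gives $b_iu_i\eta_i\ge-\nu e$ for both $i$. Since $\nu e\in L^1$, \eqref{pump} holds again.

By approximating on each unit interval, we find a bounded smooth $\tilde\eta_2$ with $(|u_1|+|u_2|)|\tilde\eta_2-\eta_2|\in L^1$. Replacing $\eta_2,\eta_1$ by $\tilde\eta_2,\tilde\eta_2+e$ preserves \eqref{pump} and makes both functions locally Lipschitz.

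By \eqref{pump}, there is a smooth radially unbounded $U\ge0$ that grows so slowly that $W_1-U$ and $W_2-U$ are bounded below on $[0,\infty)$. For agent $i$ take this $U$, together with $G=1$, $H=\eta_i$, $b=b_i$ and $\zeta(0)=0$. By \eqref{res}, $q\ge1$ for all time if $q(0)$ is large. Then $y_i=\eta_i$, and the state $\zeta(t)=t$ is unbounded. This proves (a).

\medskip\emph{Step 3: Part (b).} If $\nu\equiv0$, then $e\equiv\Delta$. The agents above prove (b) in this case, because an admissible agent with bounded output map is $\rho$-admissible.

Otherwise $\nu(t_0)>0$ for some $t_0>0$. Put $b_i=\sgn u_i(t_0)$, and choose $\kappa>0$ and $\delta\in(0,t_0)$ with $b_iu_i\ge\kappa$ on $[t_0-\delta,t_0]$. Since $\Phi(\infty)<\infty$, the equation
\[
\int_{\tau(t)}^\infty\frac{ds}{\rho(s)}=\kappa(t_0-t)
\]
defines a $C^1$ diffeomorphism $\tau:(-\infty,t_0)\to\mathbb R$ with $\dot\tau=\kappa\rho(\tau)$. Take $\zeta(0)=\tau(0)$ for both agents, and
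\[
G=\kappa\rho(\zeta),\quad U=\sqrt{1+\zeta^2},\quad H_2=\rho,\quad H_1=\rho+e\circ\tau^{-1}.
\]
Since $V_i\ge\zeta$, we have $|y_i|\le(1+\Delta)\rho(V_i)$ at every state, so the agents are $\rho$-admissible. While $q_i\ge1$, we have $\zeta=\tau$ and
\[
\dot q_i=b_iu_iH_i(\tau)-\kappa U'(\tau)\rho(\tau).
\]
This is bounded on $[0,t_0-\delta]$ and nonnegative on $[t_0-\delta,t_0)$. For large $q_i(0)$ we therefore have $q_i\ge1$ and $y_1-y_2=e$ on $[0,t_0)$. The state $\zeta$ escapes to infinity at $t_0$.
\end{proof}

\begin{remark}
For $\rho(s)=(1+s)^\alpha$ with $\alpha\ge0$, approximate consensus from relative outputs can thus be guaranteed exactly when $\alpha\le1$. Agents with positive definite quadratic storage and linear output, such as the harmonic oscillators in \cite{Tang}, have $\alpha=1/2$.
\end{remark}

\section{Examples}

Both examples are verified by direct calculation.

The first shows that Theorem \ref{t1} is false for the law \eqref{old}. Take two agents \eqref{model} with $\zeta\in\mathbb R^2$, $F=(\zeta_2,-\zeta_1)$, $G=0$, $U=|\zeta|^2$ and $b=1$. Let $H_1=2+\zeta_1$, $H_2=2-\zeta_1$ and $\zeta(0)=(0,1)$. Choose the weights
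\[
a_{12}(t)=\frac1{2+\sin t},\qquad a_{21}(t)=\frac1{2-\sin t},
\]
which always lie in $[1/3,1]$. As long as $q_1,q_2\ge1$, the law \eqref{old} gives
\[
y_1-y_2=2\sin t,\qquad \dot k_1=-\dot k_2=2\sin t,\qquad \dot q_i=-k_i^2\sin(k_i)\,\dot k_i .
\]
So $k_i$ and $q_i$ are periodic, and $q_i\ge1$ for all time if $q_i(0)$ is large. Consensus fails, and it would fail with any other Nussbaum function in \eqref{old}. The law of Theorem \ref{t1} achieves consensus on this network.

For the second example, take $N\ge3$ rigid bodies
\[
J_i\dot x_i=(J_ix_i)\times x_i+B_iu_i,\qquad y_i=x_i\in\mathbb R^3,
\]
with unknown positive definite inertias $J_i$ and unknown actuator matrices $B_i$ of rank 3. They are admissible with $V_i=x_i^\top J_ix_i/2$. Theorem \ref{t1} gives consensus of the angular velocities under arbitrary switching among finitely many strongly connected digraphs, for any input bound $\bar u$.

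Now activate the edges of a directed ring cyclically, one at a time, each for one time unit. This graph is uniformly jointly strongly connected, so Theorem \ref{t3} applies. At every instant its strongly connected components are single nodes, so it has no jointly strongly connected basis in the sense of \cite{WPS}.

\section{Conclusions}

Diffusive laws can bring all admissible agents to output consensus exactly when the time-varying digraph is gap-free, and one bounded law does so without knowing the gain matrices. Analytic agents need only uniform joint strong connectivity. With relative outputs alone, only approximate consensus can be guaranteed, and only under the Osgood condition. We leave open the exact graph condition for analytic agents, and the relative-output problem on digraphs.

\end{document}
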